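# Peak bandwidth versus total communication in deterministic consensus on known networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how closely the peak bandwidth of a consensus algorithm can approach its average data rate. Suppose that a synchronous local-broadcast algorithm computes a function on a known, static $n$-node network in $T$ rounds, where $T$ is at least the diameter, and sends $W(x)$ bits on input $x$. Given a budget $B\ge C_0n^2$, with $C_0$ an absolute constant, we ask for a deterministic algorithm that never has more than $B$ bits in transit and finishes on every input within time $sT+\alpha W(x)/B$. For $s$ above a constant, we prove that the best $\alpha$, in the worst case over networks, algorithms and budgets, is $n^{\tilde\Theta(1/s)}$ in synchronous networks and $n^{\tilde\Theta(1/s^{2/3})}$ in asynchronous ones, up to constant factors. The tilde hides powers of $\log s$. Constant $\alpha$ therefore requires, and is achieved with, a slowdown of $(\log n)^{1+o(1)}$ in the first model and $(\log n)^{3/2+o(1)}$ in the second. The lower bounds apply to all deterministic algorithms for certain purpose-built consensus functions. The upper bounds come from a tunable distributed algorithm that works for every function.

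## I. Introduction

Agents that share a wireless channel are constrained by the amount of data they transmit at the same instant. Rossi and Pavone [1] called this quantity *bandwidth complexity*. Taking the message delay as the unit of time, they gave the bound $\Theta(n\log n+b)$ for hierarchically computable functions of $b$-bit values, such as sums and maxima. They also analyzed an algorithm that spends bandwidth to gain speed. Their lower bound does not grow as the deadline shrinks, so it does not say how much bandwidth speed must cost. They left open both the role of the topology and the case of general functions.

*Motivation*: An algorithm that sends $W$ bits in $T$ rounds has average rate $W/T$, but its peak rate may be far higher. A central scheduler that saw every queue could run it under a budget $B$ in time $T+W/B$, by Graham's greedy argument [2]. If a distributed system could do the same, bandwidth complexity would be determined by time and byte complexity. There are two obstacles. A node learns only after a delay that distant nodes do not need the channel. Moreover, without clocks, bandwidth given up in one place cannot safely be used in another until a message has traveled between them.

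*Statement of contributions*: We quantify both obstacles. Let $\alpha(n,s)$ be the least $\alpha\ge1$ for which time $sT+\alpha W(x)/B$ can always be guaranteed, on each input $x$, by deterministic algorithms on known $n$-node networks with $B\ge C_0n^2$. For $n$ and $s$ above absolute constants, we prove the following bounds.

| Model | Lower bound on $\alpha(n,s)$ | Upper bound on $\alpha(n,s)$ |
|---|---|---|
| Synchronous | $c\,n^{c/s}$ | $C\,n^{C\ln s/s}$ |
| Asynchronous | $c\,n^{c/(s^{2/3}\ln^2 s)}$ | $C\,n^{C\ln s/s^{2/3}}$ |

At constant slowdown, peak bandwidth must therefore sometimes exceed the average rate by a polynomial factor. At polylogarithmic slowdown the excess is constant, for every function and topology. The two timing models are also separated: for one function, network and budget, asynchrony multiplies the worst running time over inputs with $W(x)\le BT$ by at least $(\log n)^{1/2-o(1)}$.

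Synchronizers [3] control time and message counts rather than peak traffic. Resource controllers [4] manage a global resource that is consumed rather than reused, and [5] studies the time-bandwidth product of averaging. The closest techniques come from online algorithms. Metrical task systems have worst-case randomized ratio $\Theta(\log^2n)$ [6], [7], and collective tree exploration now has polylogarithmic guarantees when agents communicate freely [8]. These results concern a centrally informed player who moves explicit resources. Our algorithm uses only delayed local information, and our lower bounds must allow arbitrary coding and transmission ahead of need.

Several ingredients are borrowed.

- The synchronous lower bound adapts the many-legged trees of [9].
- The asynchronous lower bound uses the recursive cycle and the random-walk gain of Bubeck, Coester and Rabani [7]. Its weights depend on the future, as in information-relaxation duality [10].
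- The algorithm uses fixed-share weights [11], which Blum and Burch [12] applied to task systems, and interleaving for delayed feedback [13]. Its hierarchy of overlapping balls is in the spirit of [14].

*Organization*: Section II gives the model. Section III proves the lower bounds. Section IV presents the tunable algorithm and shows that the bounds are nearly tight. Section V discusses limitations.

## II. Problem setup

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The parameters $n$ and $s$ exceed suitable absolute constants.

### A. Agent and network model

The network is a static, connected, undirected graph with $n$ nodes and diameter $D$. Every node knows the graph and the $O(\log n)$-bit identifiers. Algorithms are deterministic, local computation is instantaneous, and all nodes start at time $0$. Each node holds an input and must output the value of a *consensus function* of all the inputs.

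### B. Model of communication

A message is a nonempty bit string, carries its sender's identifier, and is broadcast to all neighbors. Its length is counted once.

In the *synchronous* model, a message sent in round $\tau=0,1,\dots$ arrives before round $\tau+1$.

In the *asynchronous* model there are no clocks, and a node acts only when it starts or receives a message. Each neighbor receives its copy after an adversarial delay in $(0,1]$. A message is *in transit* until all its copies have arrived. In the *unit-delay execution*, every delay is $1$ and simultaneous arrivals are processed in a fixed order. We call the actions at time $\tau$ of this execution, or in synchronous round $\tau$, *step* $\tau$.

### C. Bandwidth complexity measure

Following [1], the *bandwidth* of an algorithm is the largest total length of the messages in transit at one instant, over all inputs and executions. In the synchronous model, it is the largest number of bits sent in one round.

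A *reference algorithm* is a synchronous algorithm that runs for $T\ge D$ rounds and sends $W(x)$ bits on input $x$. Its message lengths may depend on the input in any way.

Fix a sufficiently large constant $C_0$. Define $\alpha_{\rm sync}(n,s)$ as the infimum of the numbers $\alpha\ge1$ with the following property. For every $n$-node network, every reference algorithm and every $B\ge C_0n^2$, some synchronous algorithm of bandwidth at most $B$ computes the same function within time

$$sT+\alpha W(x)/B\qquad\text{on every input }x.\tag{1}$$

Define $\alpha_{\rm async}(n,s)$ in the same way for asynchronous algorithms.

## III. Lower bounds on bandwidth complexity under a deadline

In this section we build functions for which an adversary decides when each part of the computation ends. We then choose these times so that most of the bandwidth is wasted.

### A. A family of consensus functions

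Set $B=n^3$, $K=n^2$, $J=n^5$ and $\Lambda=2\lceil\log_2n\rceil$. Take an alphabet $\Gamma$ of $K^4$ letters. Color the ordered pairs of distinct letters by $\mathbb Z_K$ so that every set of $K^2$ letters contains a pair of each color. Such a coloring exists, since a random one fails with probability at most $K\cdot K^{4K^2}e^{-K(K^2-1)}<1$.

A *job* consists of a node, called its *site*, and a pendant neighbor. Each of the two holds a $K$-tuple of strings in $\Gamma^J$. Distances between jobs are measured between their sites. Jobs have an acyclic predecessor relation, and we define:

- The *index* of a job is the sum in $\mathbb Z_K$ of the keys of its predecessors. It selects one string at each of the two nodes.
- The *length* of the job is the first position where the selected strings differ.
- The *key* of the job is the color of the two letters at that position.

Equal strings give length $J$ and key $0$. Each node $v$ also holds $z_v\in\mathbb Z_K$. The consensus value is $\sum_vz_v$ plus the keys of the jobs without successors. The $z_v$ make the function sensitive to every argument, as [1] requires; our hard inputs have $z_v=0$.

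The reference algorithm evaluates a job by comparing blocks of doubling size, which takes $O(\Lambda)$ rounds. It passes keys to successors and collects the result on a breadth-first tree. On both networks below, this gives

$$W(x)\le C\log n\,\Big(n+\sum_e\operatorname{length}(e)\Big).\tag{2}$$

Now fix any algorithm of bandwidth at most $B$. If it is asynchronous, consider its unit-delay execution. A *plan* with horizon $R\le n$ gives each job $e$ a target key $\kappa_e$, a release time $r(e)$ and a closing time $f(e)$, with $0\le r(e)\le f(e)\le R$. The target keys determine target indices. A pair $(e,\tau)$, with $\tau$ an integer, is *active* if $r(e)\le\tau<f(e)$. Let $\mu(e,\tau)$ be the number of bits that the two nodes of $e$ send in step $\tau$.

For each job, the adversary maintains a set $Z_e$ of *candidates*, initially all $K$-tuples. Each candidate is consistent with the past behavior of both nodes. Before step $\tau$, the adversary performs all releases and closings due by time $\tau$. It uses the following rules, with fixed tie-breaking.

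- **Release.** Keep one candidate for each value taken by the string with the target index.
- **Closing.** Give the two nodes candidates whose selected strings first differ in a pair of color $\kappa_e$, at the earliest possible position.
- **Step of a job not yet closed.** Group the candidates by what the two nodes would send if both held that candidate. Keep a group that sends $j$ bits and contains at least a fraction $2^{-4j-1}$ of $Z_e$, for some $j$.

The last choice is possible because at most $8^j$ lists of messages, with their senders, have total length $j$, and $\sum_j8^j2^{-4j-1}=1$.

A node's behavior depends only on its own input and the messages it has received. Giving different candidates to the two nodes is therefore consistent with the past. Every partial run is thus part of a genuine execution, and at most $B$ bits are sent in each step.

The rules are also *local*. Suppose that a change to one job's times, target index or target key first takes effect at time $t$. Then it affects no message sent at distance $\Delta$ from that job before time $t+\Delta$.

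The *deficiency* of $e$ is $\log_2(|\Gamma|^{JK}/|Z_e|)$ before release and $\log_2(|\Gamma|^J/|Z_e|)$ afterwards. Let $d_e$ be its value just after release.

**Lemma III.1 (Realization of a plan).** *The adversary produces an input $x$ with the following properties.*

*(a) $W(x)\le C\big(n^2+\sum_ed_e+\sum_{(e,\tau)\text{ active}}\mu(e,\tau)\big)$.*

*(b) Fix $Z_e$ just before release. The nonnegative values of $d_e$ for the $K$ possible indices sum to at most $\sum_{\tau<r(e)}(4\mu(e,\tau)+1)$.*

*(c) If a job without successors closes at time $R$, the running time on $x$ is at least $R$.*

*Proof.* A step raises the deficiency by at most $4\mu(e,\tau)+1$. Since $|Z_e|$ is at most the product of the sizes of its $K$ projections, (b) follows.

Let $d\le(4B+1)n$ be the deficiency at closing, and put $j=1+\lfloor d/(2\log_2K)\rfloor\le J$. If every prefix of length less than $j$ had fewer than $K^2$ one-letter extensions among the selected strings, the deficiency would exceed $2j\log_2K>d$. So some such prefix has $K^2$ extensions. Every color is then available, and the job has length at most $j$. By induction along the predecessor relation, the true indices and keys equal their targets. Equation (2) now gives (a).

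For (c), change the target key of the job in question. This changes the consensus value. It changes no input outside the job and no message sent before time $R$, so no node outside the job can have answered earlier. ∎

### B. Synchronous executions

**Proposition III.2 (Lower bound in synchronous executions).** *We have $\alpha_{\rm sync}(n,s)\ge c\,n^{c/s}$.*

*Proof.* Attach paths of length $\Lambda$ to a central node and put a job, without predecessors, at the end of each. The reference algorithm has $T\le C_1\Lambda$ for a constant $C_1$. Let $u=\lceil2C_1s\rceil$ and $g=\lfloor n^{1/(2u)}\rfloor$. If $g<2$, the claim follows from $\alpha\ge1$. Otherwise use $g^u$ paths, attach the unused nodes to the center, and set $R=u\Lambda$. Then $2sT\le R\le n$.

Release all jobs at time $0$. At time $i\Lambda$, for $0\le i<u$, there will be $g^{u-i}$ open jobs. Consider the next $\Lambda$ steps as they would run if none were closed. The quietest $g^{u-i-1}$ open jobs would together send at most $B\Lambda/g$ bits. Close all the others at time $i\Lambda$. By locality, the survivors send the same messages during these steps. Close the last survivor at time $R$.

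Lemma III.1 gives running time at least $R$ and $W(x)\le CBR/g$. Thus (1) requires $R\le R/2+C\alpha R/g$, which gives $\alpha\ge cg$. ∎

### C. Asynchronous executions

Asynchrony allows messages from different steps to be in transit together. Order the active pairs by

$$(e,\tau)\prec(e',\tau')\iff\tau'-\tau\ge\max\{1,\operatorname{dist}(e,e')\}.$$

**Lemma III.3 (Bandwidth and causal chains).** *Suppose that the algorithm is asynchronous. If nonnegative weights $y$ on the active pairs sum to at most $V$ on every chain, then $\sum y\mu\le BV$.*

*Proof.* Let $\{(e_i,\tau_i)\}$ be an antichain. Define $\eta(v)=\min_i(\tau_i+\Delta_i(v))$, where $\Delta_i(v)$ is the distance from $v$ to the nearer node of $e_i$. Then $\eta$ differs by at most $1$ between neighbors and equals $\tau_i$ on both nodes of $e_i$.

Using very short delays, let each node $v$ perform exactly steps $0,\dots,\eta(v)$ of the unit-delay execution, and hold back all other deliveries. Every message needed for these steps has been sent, because each neighbor $v'$ has $\eta(v')\ge\eta(v)-1$. Neither node of $e_i$ has received the other's messages from step $\tau_i$. These messages are all in transit, so $\sum_i\mu(e_i,\tau_i)\le B$.

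We finish with the weighted form of Mirsky's argument. For an active pair $z$, let $Y(z)$ be the largest weight of a chain ending at $z$. Assign to $z$ the interval $(Y(z)-y(z),Y(z)]\subseteq(0,V]$. The pairs whose intervals contain a given point form an antichain. Integrating over that point proves the lemma. ∎

We will construct a random plan, with weights that have mean one given the past but are small on every chain.

**The network.** A *cell* $H_0$ is a path of length $\Lambda$ with a job at its midpoint. Its endpoints are its terminals. The *gadget* $H_\ell$ joins two terminals by an upper and a lower branch. Each branch consists of $M$ copies of $H_{\ell-1}$ in series, called *children*. The terminals are at distance $L_\ell=\Lambda M^\ell$.

We use $H_w$, with unused nodes attached to its first terminal. The predecessors of a job are the jobs whose cells end where its cell begins. The reference algorithm has $L_w\le T\le C_2L_w$ for an absolute constant $C_2$. Set

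$$S=\lceil4C_2s\rceil,\quad m=\lceil S^{2/3}\rceil,\quad k=S^2,\quad M=4mk,\quad w=\Big\lfloor\frac{\ln n}{2\ln(2M)}\Big\rfloor,$$

$$\beta=\frac1{100\sqrt m},\quad\gamma=\frac{10^{-4}}m,\quad p=\frac{\gamma w}{\ln S},\quad R=\frac{SL_w}2.$$

Then $H_w$ has at most $(\Lambda+2)\sqrt n$ nodes, and

$$p+1\ge c\ln n/(s^{2/3}\ln^2s).\tag{3}$$

If $p<1$, the bound we seek follows from $\alpha\ge1$. Assume therefore that $p\ge1$, and put $\delta=\beta/p\le\beta$. Now $S\le2^w$, so $2sT\le R\le n$.

**The plan.** Each gadget of level $\ell$ receives a *pace* $\sigma$ and a time window of length $\sigma L_\ell$. The top gadget has pace $S/2$ and window $[0,R]$. On each branch, the windows of the children follow one another from the start of the parent's window. Each child also receives a *factor*.

Every gadget has its own independent uniform signs $\xi_1,\dots,\xi_{m+1}\in\{\pm1\}$. Put $X=\max(0,\xi_1+\dots+\xi_m)$. The second and fourth moments of the sum give $\mathbb EX\ge\sqrt m/4$.

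A gadget is *split* if $\ell\ge1$ and $1<\sigma\le S$. Children of an unsplit gadget inherit its pace and have factor $1$. In a split gadget, divide each branch into four quarters of $mk$ children. Divide the upper second quarter, called $Q$, into $m$ groups of $k$ children. Assign paces and factors as follows.

| Children | Pace divided by $\sigma$ | Factor |
|---|---|---|
| First quarter of either branch | $1$ | $1+\beta(X-\mathbb EX)/(2m)$ |
| Group $j$ of $Q$ | $1+\delta\xi_j$ | $1-\beta\xi_{j+1}$ |
| Last quarter of either branch | $1-\delta X/m$ | $1$ |
| All others | $1$ | $1$ |

In units of $\sigma L_{\ell-1}$, the two branches last $M-k\delta X$ and $M-k\delta X+k\delta\sum_{j\le m}\xi_j$. The longer one lasts exactly $M$, so it fills the parent's window.

Each job closes at the end of its cell's window. It is released at the start of that window if the cell's pace exceeds $1$, and at the end otherwise. By induction on the level, the window of a job with predecessors starts at their latest closing time. Hence

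$$\max_{e'}f(e')\le r(e)\le\Lambda+\max_{e'}f(e'),\tag{4}$$

where $e'$ ranges over the predecessors and an empty maximum is $0$. Some job without successors closes at time $R$.

Choose the target keys uniformly and independently of everything else. Let $y(e)$ be the product of the factors of the gadgets containing $e$, including its cell, where the top gadget has factor $1$. Give each active pair $(e,\tau)$ the weight $y(e)$.

**Lemma III.4 (The weights are unbiased).** *With sums over active pairs, $\mathbb E\sum y\mu=\mathbb E\sum\mu$.*

*Proof.* Fix $e$. In each gadget containing $e$, mark all the signs if $e$ lies in a first quarter, and mark $\xi_{j+1}$ if $e$ lies in group $j$ of $Q$. Condition on the target keys and all unmarked signs. This fixes the paces and windows of all gadgets containing $e$.

The marked signs affect only windows that start at or after $f(e)$. This is immediate for a first quarter. The sign $\xi_{j+1}$ affects upper children after group $j$, and the lower last quarter. The latter starts at time $3mk$ in the gadget's units, while $Q$ ends by time $(2+\delta)mk$.

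Thus the execution before $f(e)$ is fixed by the conditioning. The weight $y(e)$ is then a product of independent factors of mean one. Sum over $e$. ∎

**Lemma III.5 (Every chain is light).** *Consider a gadget of level $\ell$ and pace $\sigma$, and count only factors assigned to gadgets strictly inside it. For every choice of signs, each chain of its active pairs has weight at most*

$$V_\ell(\sigma)=2L_\ell\,\sigma^{p+1}e^{-\gamma\ell}.$$

*Proof.* If $\sigma\le1$, there are no active pairs. In any other unsplit gadget, all factors are $1$ and a chain has at most $\sigma L_\ell+1\le2\sigma L_\ell$ elements. Here $\sigma^pe^{-\gamma\ell}\ge1$, because either $\ell=0$ or $\sigma^p>S^p=e^{\gamma w}$.

For a split gadget we use induction. Measure time from the start of its window in units of $\sigma L_{\ell-1}$, and weight in units of $V_{\ell-1}(\sigma)$. It suffices to bound the weight of a chain by $M(1-\gamma)$. A child with relative pace $u$ and factor $b$ has duration $u\le2$. By induction it contributes at most $bu^{p+1}\le2$, which we call its *value*.

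*Step 1: children outside $Q$.* Define $\varphi$ on $[0,M]$ by

$$\varphi(t)=\begin{cases}1+\beta(X-\mathbb EX)/(2m),&t<mk,\\1,&mk\le t<3mk+k\delta X,\\e^{-\beta X/m},&t\ge3mk+k\delta X.\end{cases}$$

Then $\varphi\ge1/2$. Since $(1-\delta X/m)^p\le e^{-\beta X/m}$, the value of each child outside $Q$ is at most the integral of $\varphi$ over its window. Also $(1-\delta X/m)(1-e^{-\beta X/m})\ge\beta X/(2m)$. Therefore

$$\int_0^M\varphi\le M+\frac{\beta k}2(X-\mathbb EX)-\frac{\beta k}2X\le M-\frac k{800}.\tag{5}$$

*Step 2: children in $Q$.* On their windows, $\varphi=1$. Put $\zeta_j=\beta(\xi_j-\xi_{j+1})$. The value of a child in group $j$ exceeds its duration by at most

$$(1+\delta\xi_j)(e^{\zeta_j}-1)\le\zeta_j+7\beta^2.$$

Over consecutive children of $Q$, the terms $\zeta_j$ sum to at most $6\beta k$. Indeed, the complete groups telescope to at most $2\beta k$, and each of the two possible partial groups adds at most $2\beta k$.

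*Step 3: changes of branch.* Delete from the chain all elements in the first or last $4S$ children of either branch. This loses weight at most $32S$. Divide what remains into maximal runs on a single branch. The *span* of a run extends from the start of its first child's window to the end of its last child's window. Bound the weight of a run by the values of all children of its branch within its span.

Every path between the branches passes through a terminal. Consecutive runs are therefore at least $8S/\sigma\ge8$ time units apart, so their spans are disjoint. If a run ends in $Q$, its last site is at distance at least $mkL_{\ell-1}$ from both terminals. The gap before the next span then has length at least

$$mk/S-4\ge100\beta k-4\ge12\beta k,$$

where we used $m^{3/2}\ge S$ and that $S$ is large. The integral of $\varphi$ over this gap is at least $6\beta k$.

Among the upper runs whose spans contain a child of $Q$, all but the last end in $Q$. For each of these, the following gap pays for the term $6\beta k$ from Step 2. By (5), the chain has weight at most

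$$M-\frac k{800}+7\beta^2mk+6\beta k+32S.$$

Here $7\beta^2mk=7k/10^4$, and the last two terms are $o(k)$ as $S$ grows. For large $S$ the total is at most $M-k/2500=M(1-\gamma)$. ∎

**Proposition III.6 (Lower bound in asynchronous executions).** *We have $\alpha_{\rm async}(n,s)\ge c\,n^{c/(s^{2/3}\ln^2s)}$.*

*Proof.* Lemmas III.3–III.5 give

$$\mathbb E\sum_{\text{active}}\mu\le BV_w(S/2)=2BR\,2^{-p}.$$

It remains to account for bits sent before release. Jobs without predecessors are released by time $\Lambda$, so their $d_e$ sum to at most $\Lambda(4B+n)$.

For any other job $e$, fix the signs and let $e'$ be a predecessor that closes last. Fix all target keys except $\kappa_{e'}$. The adversary uses $\kappa_{e'}$ only to close $e'$ and to release its successors. By (4), this happens no earlier than $r(e)-\Lambda$. Every other job is at distance at least $\Lambda$ from $e$. By locality, the set $Z_e$ just before release does not depend on $\kappa_{e'}$, while the target index of $e$ is uniform. Lemma III.1(b) gives $\mathbb Ed_e\le(4B+1)n/K$. These bounds sum to at most $4B+1$.

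Since $R2^{-p}\ge\Lambda$, Lemma III.1 yields an input $x$ with

$$W(x)\le CBR\,2^{-p}\quad\text{and running time at least }R\ge2sT.\tag{6}$$

Hence (1) requires $\alpha\ge c2^p$, and (3) completes the proof. ∎

## IV. Near-tightness of the lower bounds: a tunable algorithm

In this section we simulate an arbitrary reference algorithm under the budget $B$. The parameters are a number $a\ge2$ and a number $\theta\le1/4$ whose reciprocal is an integer. Put $E=80$ in the synchronous model and $E=160/\theta$ in the asynchronous model. Notation introduced in Section III is not used in the description or analysis of the algorithm.

### A. Description of the algorithm

**Slots and frames.** Each node broadcasts one packet per *slot*. In the synchronous model a slot is a round. In the asynchronous model, a node sends its next packet once it has the current packets of all its neighbors, as in [3]. In both cases $R$ slots take time at most $R$. Slots are grouped into *frames* of $E$ slots.

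Round-$0$ messages of the reference algorithm begin in the first frame. Node $v$ begins its round-$t$ message, possibly empty, in the first frame after its own and its neighbors' round-$(t-1)$ messages have ended.

In slot $\tau$, node $v$ has a *share* $\rho_v(\tau)>0$ and a quota of $\lceil\rho_v(\tau)B/4\rceil$ bits. If at least this many bits of its current message remain, it sends a full quota and is *busy*. Otherwise it is not busy; if a message is in progress, it sends the remainder and marks the end.

The packet of $v$ in slot $\tau$ also reports, for each node $u$, whether $u$ was busy in slot $\tau-\operatorname{dist}(u,v)$ and whether it had finished. With the identifier and the parity of the slot, this header has $O(n)$ bits. All nodes stop $D$ slots after the last one finishes.

**Controllers.** Let $h$ be the least integer with $2^h>D$, and write $\operatorname{Ball}(v,r)=\{u:\operatorname{dist}(u,v)<r\}$. There is a virtual *controller* $(v,\ell)$ for every node $v$ and every $0\le\ell\le h$. For $\ell\ge1$, its children are the controllers $(u,\ell-1)$ with $u\in\operatorname{Ball}(v,5\cdot2^\ell)$. We identify level-$0$ controllers with nodes. Any two nodes below a level-$\ell$ controller are at distance less than $20\cdot2^\ell$.

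In each slot, every level-$h$ controller receives mass $1/n$. Each controller passes a fraction $q_j(\tau)$ of its mass to child $j$, where $\sum_jq_j(\tau)\le1$. The share $\rho_v(\tau)$ is the total mass that reaches $v$.

The *gain* of a node is $1$ when it is busy and $e^{-a}$ otherwise. The gain of a higher controller is $g(\tau)=\sum_jq_j(\tau)g_j(\tau)$, where $g_j$ is the gain of child $j$. The *loss* is minus the natural logarithm of the gain.

A level-$\ell$ controller works in aligned *epochs* of $2^{\ell-1}$ frames. Let $N$ be its number of children, and put $\Delta_\ell=40\cdot2^\ell$. It keeps weights $\omega_j$, initially $1/N$, with total $|\omega|$ and normalization $\pi=\omega/|\omega|$. For a completed epoch, let $\lambda$ be its own mean loss and $\lambda_j$ the mean loss of child $j$.

- **Synchronous rule.** Keep separate weight vectors for even and odd epochs. Use $q=\pi$ throughout the epoch, and then update that epoch's vector by
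$$\omega_j'=(1-\theta^2)\,\omega_je^{\lambda-\lambda_j}+\theta^2/N.$$

- **Asynchronous rule.** Keep one weight vector. Let $\pi^-$ be the previous epoch's $\pi$, initially uniform. Use $q=\pi^-$ for the first $\Delta_\ell$ slots, the coordinatewise minimum of $\pi^-$ and $\pi$ for the next $\Delta_\ell$ slots, and $\pi$ thereafter. Update by
$$\omega_j'=(1-5\theta^2)\,\omega_je^{(\lambda-\lambda_j)/4}+\theta^4/N.$$

In the second rule, the first $2\Delta_\ell$ slots form a fraction $\theta$ of the epoch. Taking the minimum withdraws bandwidth from one place before granting it in another.

### B. Bandwidth and time complexity

**Lemma IV.1 (Bandwidth of the tunable algorithm).** *Each node can compute its share. If $B\ge C_0n^2$, the algorithm has bandwidth at most $B$.*

*Proof.* Under either rule, the vector $q(\tau)$ of a level-$\ell$ controller depends only on the busy bits of the nodes below it in slots before $\tau-\Delta_\ell$. Each of those nodes knows these bits by slot $\tau$. So each node can evaluate every controller above it. Shares in one slot sum to at most $1$, which settles the synchronous case.

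In the asynchronous case, suppose that the packet $(v,\tau)$ is in transit. Then some neighbor of $v$ has not sent packet $\tau+1$. The latest slots of adjacent nodes differ by at most one, so every packet $(v',\tau')$ already sent satisfies $\tau'\le\tau+1+\operatorname{dist}(v,v')$. The packets in transit therefore split into two families. Each family has at most one packet $(v,\tau_v)$ per node and satisfies $|\tau_v-\tau_{v'}|\le2\operatorname{dist}(v,v')$.

Fix one family. Below a level-$\ell$ controller, its slots differ by less than $\Delta_\ell$. They cannot lie on both sides of a period in which the minimum is used. Hence one probability vector dominates $q(\tau_v)$ for all these $v$. By induction on $\ell$, the fractions of the controller's mass that reach the nodes $v$, each evaluated at its own slot $\tau_v$, sum to at most $1$. So $\sum_v\rho_v(\tau_v)\le1$, and at most $2(B/4+O(n^2))\le B$ bits are in transit. ∎

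The next lemma is the source of the exponent $2/3$. Asynchronous transitions occupy a fraction $\theta$ of the time, but their amortized cost is only of order $\theta^2$.

**Lemma IV.2 (Loss of one controller).** *Under either rule, for every interval $I$ of epochs and every nonempty set $A$ of children,*

$$\sum_{I}\Big(\lambda-\frac1{|A|}\sum_{j\in A}\lambda_j\Big)\le4\ln\frac N{\theta^4|A|}+32\theta^2|I|.$$

*Proof.* Let $\bar q_j$ be the geometric mean of $q_j$ over an epoch. Geometric means are superadditive by Hölder's inequality, so

$$e^{-\lambda}\ge\sum_j\bar q_je^{-\lambda_j}.\tag{7}$$

*Synchronous rule.* Here $\bar q=\pi$, so (7) shows that the update preserves $|\omega|\le1$. Every weight is at least $\theta^2/N$. Iterate the update over the epochs of one parity in $I$, sum over $A$, and apply the arithmetic-geometric mean inequality. These epochs contribute at most $\ln(N/(\theta^2|A|))$, plus $2\theta^2$ per epoch. Add the two parities.

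*Asynchronous rule.* Put $\psi_j=\max(1,\pi_j/\pi_j^-)^\theta$, so that $\bar q_j\ge\pi_j/\psi_j$. We claim the invariant

$$|\omega|\;\mathbb E_\pi\psi\le1.\tag{8}$$

It holds initially. Assume it for one epoch, let primes denote the next epoch, and take norms in $L^2(\pi)$.

Put $z_j=e^{(\lambda-\lambda_j)/4}$. By (7), $\mathbb E_\pi[z^4/\psi]\le1$. Cauchy–Schwarz and (8) give

$$\|z\|\le(\mathbb E_\pi\psi)^{1/4}\le\mathbb E_\pi\psi\le1/|\omega|.$$

Since $\pi_j\ge\omega_j\ge\theta^4/N$, the function $j\mapsto\theta^4/(N\pi_j)$ is at most $1$ and has mean $\theta^4$. Its norm is thus at most $\theta^2$. The update rule now gives

$$\|\omega'/\pi\|\le(1-5\theta^2)+\theta^2=1-4\theta^2.$$

Let $r=\pi'/\pi$ and $\chi=\|r-1\|$. Since $\mathbb E_\pi r=1$, we have $\|\omega'/\pi\|=|\omega'|\sqrt{1+\chi^2}$. The inequalities of Jensen and Minkowski give

$$\mathbb E_{\pi'}\psi'\le\big(\mathbb E_\pi[r\max(1,r)]\big)^\theta\le(1+\chi)^{2\theta}\le e^{4\theta^2}\sqrt{1+\chi^2}.$$

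For $\chi\ge1$, the last step uses $\theta\le1/4$. For $\chi<1$, it uses $2\theta\chi\le4\theta^2+\chi^2/4$ and $\chi^2/2\le\ln(1+\chi^2)$. Hence $|\omega'|\,\mathbb E_{\pi'}\psi'\le e^{4\theta^2}(1-4\theta^2)\le1$, which proves (8).

In particular $|\omega|\le1$ at all times. Since $1-5\theta^2\ge e^{-8\theta^2}$, at the end of $I$ we have

$$\omega_j\ge\frac{\theta^4}N\exp\Big(-8\theta^2|I|+\frac14\sum_I(\lambda-\lambda_j)\Big).$$

Sum over $A$ and apply the arithmetic-geometric mean inequality. ∎

Let $R$ be the number of slots up to the end of the last frame in which a simulated message ends. Let $R'$ be the largest multiple of $E2^h$ not exceeding $R$.

**Lemma IV.3 (Loss of the hierarchy).** *The total loss in the first $R'$ slots, averaged over the level-$h$ controllers, is at most*

$$aET+32\theta^2hR'+CET\ln n\,\ln(1/\theta).$$

*Proof.* Start from a round-$(T-1)$ message that ends last, and repeatedly pass to a message of the previous round that determined its starting frame. This gives nodes $v_0,\dots,v_{T-1}$, consecutive ones equal or adjacent. The frames of their respective messages partition the $R$ slots. Let $t(\tau)$ be the round of the message that covers slot $\tau$. Node $v_{t(\tau)}$ is busy except possibly in the last frame of each message, so its total loss is at most $aET$.

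We follow this walk at each scale. Take the value of $t$ at the start of the aligned block of $2^\ell$ frames containing $\tau$, and round it down to a multiple of $2^\ell$. Call the result $t_\ell(\tau)$. Since $t$ rises by at most one per frame,

$$0\le t-t_\ell<2^{\ell+1}.\tag{9}$$

Put $A_\ell(\tau)=\operatorname{Ball}(v_{t_\ell(\tau)},2^\ell)$. Then $A_0=\{v_t\}$, and $A_h$ contains all nodes. Every node of $A_\ell$ is at distance less than $3\cdot2^\ell$ from $v_t$. So $(u,\ell-1)$ is a child of $(v,\ell)$ whenever $u\in A_{\ell-1}$ and $v\in A_\ell$.

Let $\mathcal L_\ell$ be the sum, over the first $R'$ slots, of the mean loss of the controllers $(v,\ell)$ with $v\in A_\ell(\tau)$. We know that $\mathcal L_0\le aET$, and we must bound $\mathcal L_h$.

For $\ell\ge1$, divide these slots into maximal *segments* on which $t_{\ell-1}$ and $t_\ell$ are constant. Each segment consists of whole level-$\ell$ epochs. Both functions are nondecreasing, so by (9) each value of $t_{\ell-1}$ occurs in at most three segments. As $2^{\ell-1}\le D\le T$, there are at most $6T/2^{\ell-1}$ segments.

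Apply Lemma IV.2 on each segment with $A=A_{\ell-1}$, average over $A_\ell$, and multiply by the epoch length $E2^{\ell-1}$. This gives

$$\mathcal L_\ell-\mathcal L_{\ell-1}\le32\theta^2R'+96ET\ln\frac1\theta+8E\sum_{\text{segments}}2^{\ell-2}\ln\frac{N^*}{|A_{\ell-1}|},\tag{10}$$

where $N^*$ is the largest number of children of a controller $(v,\ell)$ with $v\in A_\ell$.

For real $y\ge0$, write $v_y=v_{\min(\lfloor y\rfloor,T-1)}$. If $t_{\ell-1}\le y<t_{\ell-1}+2^{\ell-2}$, then

$$\operatorname{Ball}(v_y,2^{\ell-2})\subseteq A_{\ell-1}\quad\text{and}\quad N^*\le|\operatorname{Ball}(v_y,2^{\ell+4})|.$$

These intervals of $y$ lie in $[0,2T)$, and each point belongs to those of at most three segments. The sum in (10) is therefore at most

$$3\int_0^{2T}\ln\frac{|\operatorname{Ball}(v_y,2^{\ell+4})|}{|\operatorname{Ball}(v_y,2^{\ell-2})|}\,dy.$$

Summed over $\ell$, the integrand telescopes to at most $6\ln n$. Sum (10) over $\ell$ and use $h\le1+\log_2n$. ∎

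**Proposition IV.4 (Time complexity of the tunable algorithm).** *We have*

$$\alpha_{\rm sync}(n,s)\le C\,n^{C\ln s/s},\qquad\alpha_{\rm async}(n,s)\le C\,n^{C\ln s/s^{2/3}}.$$

*The algorithm needs no advance knowledge of $W(x)$.*

*Proof.* Take $1/\theta=\lceil s^{1/2}\rceil$ in the synchronous case and $1/\theta=\lceil s^{1/3}\rceil$ in the asynchronous case. For large $s$ we have $E\le s/8$, so

$$R\le R'+2ET\le R'+sT/4.$$

If $R'<sT/2$, we are done. Otherwise, by Lemma IV.3, the mean loss per slot at level $h$ is at most

$$\frac a4+C_3\ln n\,\Big(\theta^2+\frac Es\ln\frac1\theta\Big)$$

for a constant $C_3$. Choose the least $a\ge2$ such that $e^a$ is an integer and the second term is at most $a/4$. All shares are then algebraic numbers, so the quotas can be computed exactly.

By Jensen's inequality, the mean gain at level $h$ is at least $e^{-a/2}$. In each slot, that gain is at most $e^{-a}$ plus the total share of the busy nodes. The mean busy share is thus at least $e^{-a/2}-e^{-a}\ge e^{-a}$. Busy nodes send full quotas, so $W(x)\ge R'e^{-a}B/4$. Consequently

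$$R\le sT+4e^aW(x)/B.$$

Finally, $\theta^2+(E/s)\ln(1/\theta)$ is $O(\ln s/s)$ in the synchronous case and $O(\ln s/s^{2/3})$ in the asynchronous case. ∎

### C. Comparison of the two models

**Proposition IV.5 (Cost of asynchrony).** *The following hold in the model of Section II.*

*(a) The slowdown $s$ needed for $\alpha=O(1)$ is between $\Omega(\log n)$ and $O(\log n\log\log n)$ in the synchronous model. It is between $\Omega((\log n)^{3/2}/(\log\log n)^3)$ and $O((\log n\log\log n)^{3/2})$ in the asynchronous model.*

*(b) For $B=n^3$, there are a network, a consensus function and a reference algorithm with the following property. Some synchronous algorithm of bandwidth at most $B$ finishes in time $O(T\log n\log\log n)$ whenever $W(x)\le BT$. Every asynchronous algorithm of bandwidth at most $B$ needs time $\Omega(T(\log n)^{3/2}/(\log\log n)^{9/2})$ on some such input.*

*Proof.* Part (a) follows from Propositions III.2, III.6 and IV.4. For (b), use the instance of Section III-C with $s=\varepsilon(\ln n)^{3/2}/(\ln\ln n)^{9/2}$, where $\varepsilon$ is a small constant. Then (3) gives $2^p\ge S^2$. Since the horizon of that instance is at most $ST$, the input in (6) has $W(x)\le BT$. The synchronous claim is Proposition IV.4 with slowdown $\ln n\ln\ln n$. ∎

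## V. Conclusions

For deterministic algorithms on known networks with large budgets, we have determined how far peak bandwidth can be pushed toward the average data rate, up to powers of $\log s$ in the exponent. Delayed information alone costs a factor $n^{\tilde\Theta(1/s)}$. Without clocks the cost rises to $n^{\tilde\Theta(1/s^{2/3})}$. The upper bounds need no algebraic structure in the consensus function.

The analysis has four main limitations. First, the powers of $\log s$ remain open. Second, the headers require $B\ge C_0n^2$, and we do not know whether the same trade-off holds down to the level $n\log n$ of [1]. Third, our lower bounds compare the running time on an input with the traffic $W(x)$ on that input, while the budget must hold on all inputs. They give no separation from $\max_xW(x)/T$, and they use purpose-built functions with polynomially long inputs rather than averages. Finally, randomized algorithms and unknown or changing topologies are not treated.
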